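\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}
\newcommand\sS{\mathtt S}
\newcommand\sI{\mathtt I}
\newcommand\sR{\mathtt R}
\newcommand\E{\mathbb E}
\newcommand\one{\mathbf 1}
\newcommand\eps{\varepsilon}
\newcommand\tO{\widetilde O}
\newcommand\Err{\operatorname{Err}}
\newcommand\Risk{\operatorname{Risk}}
\newcommand\sign{\operatorname{sign}}
\newcommand\avg{\operatorname{avg}_u}
\newcommand\method{\textsc{TWINE}}

\title{Reconstructing SIR Diffusion History by Convex Programming:\\ Asymptotic Bayes Optimality under Weak Contacts and Rare Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qiu et al.\ proposed to reconstruct the history of a graph diffusion from its final snapshot by computing the barycenter of the posterior distribution. Their solver has no accuracy guarantee in polynomial time, and they proved that the related likelihood problems are NP-hard. We solve the reconstruction problem for the SIR model in the \emph{weak-contact regime}: the recovery rate and the ratio of the infection rate to the recovery rate tend to zero, the reproduction number averaged over nodes stays bounded, and the sources are a vanishing fraction of the nodes. The undirected graph is otherwise arbitrary, as are the source locations and the timespan.

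The key observation is that the average of the forward and backward mean-field equations has a skew-symmetric interaction, so it is solved by a convex program. The resulting method, \emph{\underline Two-\underline Way \underline{IN}f\underline Erence} (\method), reads only the graph and the snapshot, and runs in linear time at any fixed accuracy. Measuring time in mean infectious periods, we prove: (a) its output converges to the \emph{whole posterior}, on average over snapshots, in a per-node transport distance that discounts old events exponentially; (b) the solution of the program is Lipschitz in the rate ratio with an absolute constant; and (c) if the rate ratio is known, \method{} attains the Bayes risk for all events up to an age logarithmic in the inverse size of the regime's small parameters. We also prove that no method ignorant of the prior can extend this horizon by more than a constant factor, and that the unit of time cannot in general be learned from the snapshot.
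\end{abstract}

\section{Introduction}

An outbreak is often noticed after it has spread. One then sees who is susceptible, infected or recovered, and would like to know when each node changed state. Qiu, Wang, Ying, Poor, Zhang and Tong \cite{ditto} formalized this task, with unknown diffusion parameters, as the DASH problem. They argued that the right target is the \emph{barycenter}, the vector of posterior expected infection and recovery times. Their method DITTO approximates it by Markov chain Monte Carlo with a learned proposal.

It has remained unclear when this target can provably be reached. There are three obstacles.
\textbf{(i) Computation.} Approximating the probability of a snapshot is NP-hard \cite{ditto}, and no useful mixing bound is known for the sampler.
\textbf{(ii) Instability.} A forward mean-field recursion amplifies errors about the sources exponentially, at a rate that is unbounded on graphs with hubs. With few sources, the take-off time of the outbreak is also random.
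\textbf{(iii) Unknown inputs.} The posterior depends on the rates and on a prior for the sources. The stability theorem of \cite{ditto} concerns a fixed graph and timespan, and its constant depends on both.

We overcome these obstacles for SIR diffusion with weak contacts and rare sources. In this regime a single edge rarely transmits, an infection lasts many time steps, the mean reproduction number is bounded, and there are $o(n)$ sources among the $n$ nodes. We assume nothing about maximum degree, spectral radius, cycles, expansion or the timespan. The NP-hardness results are not contradicted, because our guarantees are averages over nodes and over snapshots drawn from the model. Our contributions in this regime are as follows.

\begin{itemize}
\item\textbf{A convex formulation.} Averaging the forward and backward mean-field equations cancels the symmetric part of their interaction. The averaged equation is solved by a strictly convex program, whose solution is stable with an absolute constant (Theorem~\ref{thm:convex}).
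\item\textbf{Posterior recovery.} The program yields a product distribution that approximates the true posterior in a discounted transport distance, simultaneously for all priors with rare sources (Theorem~\ref{thm:post}). The error is polynomially small if the ratio of the rates is known. It still vanishes if neither rate is known (Theorem~\ref{thm:free}). At fixed accuracy the running time is linear (Proposition~\ref{prp:time}).
\item\textbf{Reconstruction accuracy.} With a known rate ratio, the barycenter is recovered back to a logarithmic horizon. Over a long window within that horizon, the normalized error against the \emph{true} history also tends to zero (Theorem~\ref{thm:risk}).
\item\textbf{Limits.} The horizon has the optimal order for methods that do not know the prior. Times are reported in mean infectious periods, and the length of that period is not identifiable in general (Theorem~\ref{thm:limits}).
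\end{itemize}

\section{Problem Definition}

Table~\ref{tab:notation} lists the main symbols. We write $\avg$ for the average over nodes and $z_+:=\max\{z,0\}$. Scalar functions and products act on arrays entrywise.

\begin{table}[h]\centering\small
\caption{Main notations.}\label{tab:notation}
\begin{tabular}{ll}
\toprule
\textbf{Symbol}&\textbf{Definition}\\
\midrule
$n,\ m,\ \bar d,\ A$&numbers of nodes and edges, average degree, adjacency matrix\\
$y_t,\ r$&snapshot at time $t$; indicator vector of the recovered nodes in $y_T$\\
$n_0$&expected number of sources\\
\midrule
$g,\ \rho$&length of a time step in infectious periods; rate ratio\\
$W=\rho A,\ K=\rho\bar d$&contact matrix; mean reproduction number\\
$h_u^x,\ \alpha_u^x,\ \theta_u^x$&hitting time, age and clock of the event $x\in\{\sI,\sR\}$ at node $u$\\
$\Lambda_u(p)$&infection pressure received by $u$ up to clock value $p$\\
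$\phi(z)$&$1-e^{-z_+}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Preliminaries}

\subsubsection{The Diffusion Model}
We use the discrete-time SIR model of \cite{ditto} on an undirected graph $(\mathcal V,\mathcal E)$ with $m\ge1$ edges, for $T\ge1$ steps. In one step, a susceptible node with $k$ infected neighbors is infected with probability $1-(1-\beta^\sI)^k$. Every infected node, including a newly infected one, then recovers with probability $\beta^\sR$. Here $\beta^\sI,\beta^\sR\in(0,1)$. At time $0$ a nonempty set of \emph{sources} is infected and all other nodes are susceptible. The source set has an arbitrary distribution, the \emph{prior}, which may be a point mass. Put
\[
g:=-\log(1-\beta^\sR),\qquad \rho:=\frac{\log(1-\beta^\sI)}{\log(1-\beta^\sR)},\qquad W:=\rho A,\qquad K:=\rho\bar d .
\]
For small rates, $g\approx\beta^\sR$ and $\rho\approx\beta^\sI/\beta^\sR$. All our error bounds are expressed through
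\begin{equation}\label{eq:eps0}
\eps_0:=\sqrt{\rho K}+\frac{n_0}n+(1+K)g .
\end{equation}
In the \emph{weak-contact regime}, $K$ is bounded and $\rho$, $g$ and $n_0/n$ tend to zero, so $\eps_0\to0$. Note that $\sqrt{\rho K}=K/\sqrt{\bar d}=\|W\|_F/\sqrt n$.

\subsubsection{Ages, Clocks and Pressure}
As in \cite{ditto}, $h_u^\sI$ is the first time $u$ is not susceptible and $h_u^\sR$ is the first time it is recovered, both capped at $T+1$. For $x\in\{\sI,\sR\}$ define the \emph{age} and the \emph{clock}
\[
\alpha_u^x:=g\,(T+1-h_u^x),\qquad \theta_u^x:=e^{-\alpha_u^x}\in(0,1].
\]
Thus an age counts mean infectious periods back from the snapshot. For $p\in(0,1]$, let $t(p)$ be the largest integer $t$ with $e^{-g(T+1-t)}<p$. In particular $t(1)=T$. The \emph{pressure} is the nondecreasing vector function
\[
\Lambda(p):=Wa(p),\qquad a_v(p):=g\cdot\#\{0\le s<t(p):y_{s,v}=\sI\}.
\]

\subsection{Problem Statement}
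We compare two arrays of clocks by the distance $\avg(|\theta_u^\sI-\theta_u'^{\,\sI}|+|\theta_u^\sR-\theta_u'^{\,\sR}|)$. Let $\mathsf W$ be the associated transport distance between distributions, that is, the least expected distance under a coupling.

\begin{problem}[Posterior reconstruction]
\textbf{Input:} the graph and the snapshot $y_T$. \textbf{Output:} a distribution $\widehat P$ on $[0,1]^{2n}$ with small error
\[
\Err:=\E\,\mathsf W\big(\widehat P,\ \operatorname{Law}(\theta\mid y_T)\big).
\]
The expectation and the posterior refer to the true prior and the true rates.
\end{problem}

This asks for more than the barycenter. It controls the posterior distribution of every Lipschitz statistic of the clocks. Because the prior may be a point mass, a solution must also match an oracle that knows the sources.

\section{Revisiting What a Snapshot Determines}

Our formulation discounts old events and measures time in infectious periods. This section shows why both features are needed. An \emph{instance} is a prior together with a pair of rates. All proofs are in Appendix~\ref{app:proofs}.

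\begin{theorem}[Limits of a single snapshot]\label{thm:limits}
For every large $k$ there is a graph on which, for all sufficiently large $T$, the following pairs of instances exist. All of them have $\rho=1/k$, $K\le2$, $n_0\le2$ and $\eps_0=\Theta(k^{-1/2})$.
\begin{enumerate}
\item[(a)] Two instances with the same rates, different priors, and $gT=14\log k$.
\item[(b)] Two instances with the same prior, one with $gT=1$ and one with $gT=2$.
\end{enumerate}
For each pair there are times $t_1<t_2$, with $g(t_2-t_1)\ge1/9$ in both instances, and a coupling under which the following has probability at least $1/100$. The final snapshots are equal, but throughout $[t_1,t_2]$ one history has at least $n/10$ non-susceptible nodes and the other has exactly one.
\end{theorem}

By (a), a method that does not know the prior cannot recover even the epidemic curve at age $(28+o(1))\log(1/\eps_0)$. By (b), ages cannot in general be converted into time steps without outside knowledge of $\beta^\sR$, even when the prior and $T$ are known. The proof also shows that the epidemic curve can remain random when the source and both rates are given. So the pressure has to be inferred from the snapshot, and no forward recursion from the prior can supply it.

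\section{Proposed Method: \method}

Sec.~\ref{sec:convex} derives the convex program for a given estimate $\widehat\rho\ge0$ of $\rho$. Sec.~\ref{sec:post} turns its solution into a posterior, and Sec.~\ref{sec:rho} constructs $\widehat\rho$. Algorithm~\ref{alg} collects the steps. Its only tuning parameter is a grid size $J\ge2$.

\begin{algorithm}[t]
\caption{\method}\label{alg}
\begin{algorithmic}[1]
\REQUIRE the graph, the snapshot $y_T$, the grid size $J$, and optionally $\widehat\rho$.
\ENSURE a product distribution $\widehat P$ on clocks.
\STATE if $\widehat\rho$ is not supplied, compute it as in Sec.~\ref{sec:rho}
\STATE $\widehat K\gets\widehat\rho\bar d$,\quad $\eta\gets1/(2J(1+\widehat K))$,\quad $S\gets\lceil4J^2(\log(1/\eta)+\widehat K)^2\rceil$
\STATE $c^{(1)}\gets0$,\quad $b_u\gets\log(1/\eta)+\widehat\rho\deg(u)$ for each node $u$
\FOR{$s=1,\dots,S$}
\STATE $c^{(s+1)}_{j,u}\gets c^{(s)}_{j,u}-\frac{nJ}{b_u\sqrt S}\,\frac{\partial G}{\partial c_{j,u}}(c^{(s)})$, clipped to $[0,1-\eta]$, for all $j,u$, with $G$ from Eq.~\eqref{eq:G}
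\ENDFOR
\STATE $\widehat c\gets\frac1S\sum_{s=1}^Sc^{(s)}$
\RETURN $\widehat P$ from Eqs.~\eqref{eq:profile} and \eqref{eq:output}
\end{algorithmic}
\end{algorithm}

\subsection{Two-Way Formulation with Provable Stability}\label{sec:convex}

We first motivate the formulation; the approximations in this paragraph are quantified in the proofs. Let $C_v(p)$ indicate that $v$ was infected before clock value $p$. A node infected at clock value $\pi$ has expected infectious time about $(1-\pi/p)_+$ by clock value $p$. It is recovered in the snapshot with probability about $1-\pi$. Summing over neighbors gives two expressions for the pressure:
\[
p\Lambda(p)\approx W\!\int_0^pC\quad\text{(forward)},\qquad
p\Lambda(p)\approx W\Big(r-\int_p^1C\Big)\quad\text{(backward)}.
\]
Either can be closed by the mean-field relation $C\approx\phi(\Lambda)$. We use their average, whose kernel $\frac12\sign(p-p')$ is antisymmetric.

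Let $p_j:=j/J$. For an array $c=(c_1,\dots,c_J)\in[0,1]^{J\times\mathcal V}$, define
\begin{equation}\label{eq:field}
\lambda_j(c):=\frac{\widehat\rho}{2p_j}\,A\Big(r+\frac1J\sum_{i=1}^J\sign(j-i)\,c_i\Big),
\end{equation}
where $\sign(0)=0$. The \emph{two-way equation} is $c=\phi(\lambda(c))$. Equip arrays with the inner product $\langle x,x'\rangle:=\frac1J\sum_jp_j\avg x_{j,u}x'_{j,u}$ and its norm $\|\cdot\|$. Since $A$ is symmetric and $\sign(j-i)$ is antisymmetric,
\begin{equation}\label{eq:skew}
\langle\lambda(c)-\lambda(c'),\,c-c'\rangle=0\qquad\text{for all }c,c'.
\end{equation}
This identity takes the place of a Gr\"onwall estimate. It is the reason why neither the spectral radius nor $T$ appears in our bounds.

Let $\Phi(c):=c+(1-c)\log(1-c)$ on $[0,1]$. Its convex conjugate is $\Phi^*(z)=z_+-1+e^{-z_+}$, with derivative $\phi$. We minimize
\begin{equation}\label{eq:G}
G(c):=\big\langle\Phi(c)+\Phi^*(\lambda(c))-c\,\lambda(c),\ 1\big\rangle .
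\end{equation}
The last term looks quadratic, but Eq.~\eqref{eq:skew} makes it linear.

\begin{theorem}[Convexity and stability]\label{thm:convex}
For every undirected graph, snapshot, $J\ge2$ and $\widehat\rho\ge0$:
\begin{enumerate}
\item[(i)] $G$ is strictly convex on $[0,1]^{J\times\mathcal V}$ with minimum $0$. Its minimizer is the unique solution of the two-way equation.
\item[(ii)] If $c$ and $c'$ are the minimizers for $\widehat\rho$ and $\kappa\widehat\rho$, where $\kappa\ge1$, then $\|c-c'\|\le\kappa-1$.
\end{enumerate}
\end{theorem}

\subsection{From the Convex Program to the Posterior}\label{sec:post}

Algorithm~\ref{alg} finds $\widehat c$ with $G(\widehat c)\le1/J$ (Proposition~\ref{prp:time}). We estimate the pressure on node $u$ by
\begin{equation}\label{eq:profile}
\widehat\Lambda_u(p):=\lambda_{\lceil Jp\rceil,u}(\widehat c)\quad(0<p<1),\qquad\widehat\Lambda_u(1):=\widehat\rho\,(Ar)_u .
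\end{equation}
Call a bounded measurable function $z:(0,1]\to\mathbb R$ a \emph{profile}. We compare profiles by
\[
d(z,z'):=|\phi(z(1))-\phi(z'(1))|+\int_0^1|\phi(z(p))-\phi(z'(p))|\,dp .
\]
From now on $\widehat\rho$ may be any nonnegative function of the snapshot. We use two conditions on a number $\eps\in(0,1/8]$:
\[
\text{(A)}\quad\eps_0+\frac{1+K}J\le\eps,\qquad\qquad
\text{(B)}\quad(1+K)\,\E\min\{1,|\widehat\rho/\rho-1|\}\le\eps .
\]
Condition (B) is vacuous when $\widehat\rho=\rho$. The symbol $O$ hides an absolute constant, and $\tO$ also hides a fixed power of $\log(1/\eps)$.

\begin{theorem}[Pressure recovery]\label{thm:pressure}
Under \textup{(A)} and \textup{(B)}, for every undirected graph, prior and timespan,
\[
\E\avg d(\widehat\Lambda_u,\Lambda_u)=\tO(\eps^{1/6}).
\]
The epidemic curve is also recovered:
$\E\int_0^1\big|\avg\big(\phi(\widehat\Lambda_u(p))-\one[\theta_u^\sI<p]\big)\big|\,dp=\tO(\eps^{1/6})$.
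\end{theorem}

Next we let each node evolve alone under its estimated pressure. Given a profile $z$, a threshold $Q>0$ and a number $U\in(0,1)$, define a \emph{record} $\omega(z;Q,U)=(\text{state},\pi,\sigma)$ as follows. If $Q>z(1)$, the record is $(\sS,1,1)$. Otherwise
\[
\pi:=\operatorname{Leb}\{p:z(p)<Q\},\qquad\sigma:=\min\{1,\pi/U\},
\]
and the state is $\sR$ if $U>\pi$ and $\sI$ if not. Let $\mu_z$ be the law of the record for independent $Q\sim\operatorname{Exp}(1)$ and $U\sim\operatorname{Uniform}(0,1)$. Let $\mu_z(\cdot\mid x)$ be its conditional law given the state $x$. If that state has probability zero, use the point mass at $(x,1,1)$. The output is
\begin{equation}\label{eq:output}
\widehat P:=\bigotimes_{u\in\mathcal V}\mu_{\widehat\Lambda_u}(\,\cdot\mid y_{T,u}),
\end{equation}
where $(\pi,\sigma)$ is read as the pair of clocks $(\theta^\sI,\theta^\sR)$. Our main result is that this distribution is close to the true posterior.

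\begin{theorem}[Posterior recovery]\label{thm:post}
Under \textup{(A)} and \textup{(B)}, for every undirected graph, prior and timespan,
\[
\Err=\tO(\eps^{1/12}).
\]
\end{theorem}

The proof has to allow for a random pressure that depends on every node. We show that a slightly perturbed copy of the pressure carries only $o(n)$ information. Conditioning on that copy therefore leaves the nodes nearly independent.

\subsection{Diffusion Parameter Estimation}\label{sec:rho}

The two-way equation involves neither $g$ nor $T$, so only $\rho$ has to be estimated. Let
\[
H(x):=\avg e^{-x(Ar)_u},
\]
and let $n^\sS$ be the number of susceptible nodes in $y_T$. We take $\widehat\rho\in[0,J/\bar d]$ such that $|H(\widehat\rho)-n^\sS/n|$ is within $1/J$ of its minimum over that interval. The sensitivity of this equation is measured by
\[
\iota:=\avg e^{-\rho(Ar)_u}\big(1-e^{-\rho(Ar)_u}\big).
\]

\begin{theorem}[Unknown diffusion parameters]\label{thm:free}
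Assume only \textup{(A)}, and use the estimate $\widehat\rho$ above. For every undirected graph, prior and timespan,
\[
\Err=O\Big(\frac{1+K}{\log(1/\eps)}\Big).
\]
Moreover, for every $\iota_0\in(0,1]$, we have $\Err\le\big(\frac{1+K}{\iota_0}\big)^{1/12}\,\tO(\eps^{1/36})+2\Pr[\iota<\iota_0]$.
\end{theorem}

Hence $\Err\to0$ in the weak-contact regime as $J\to\infty$, with no identifiability assumption. The first bound holds because a snapshot with small $\iota$ and bounded $K$ typically has few non-susceptible nodes, leaving little to reconstruct.

\subsection{Complexity Analysis}

\begin{proposition}\label{prp:time}
Algorithm~\ref{alg} attains $G(\widehat c)\le1/J$. It uses $O(J^3(\widehat K+\log J)^2(n+m))$ arithmetic operations, counting $\exp$ and $\log$ as operations. With the estimate of Sec.~\ref{sec:rho}, this is $O(J^5(n+m))$.
\end{proposition}

\section{Reconstruction Accuracy}

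We now return to the barycenter and to the error metric of \cite{ditto}. Fix a window length $\ell>0$. For estimates $\widehat\alpha$ of the truncated ages, let
\[
\Risk_\ell(\widehat\alpha):=\frac1{2\ell^2}\,\E\avg\sum_{x\in\{\sI,\sR\}}\big(\widehat\alpha_u^x-\min\{\alpha_u^x,\ell\}\big)^2 .
\]
For $\ell=g(T+1)$ nothing is truncated, and this is the expected square of the normalized error NRMSE of \cite{ditto}. Among functions of the snapshot, the minimum $\Risk^*_\ell$ is attained by the unrounded barycenter $\bar\alpha_u^x:=\E[\min\{\alpha_u^x,\ell\}\mid y_T]$. \method{} estimates it by the mean $\widehat\alpha_u^x$ of $\min\{-\log\theta_u^x,\ell\}$ under $\widehat P$.

\begin{theorem}[Barycenter and Bayes risk]\label{thm:risk}
For every undirected graph, prior and timespan:
\begin{enumerate}
\item[(i)] $\E\avg\sum_x|\widehat\alpha_u^x-\bar\alpha_u^x|\le e^\ell\Err$, and $\Risk_\ell(\widehat\alpha)\le\Risk_\ell^*+e^\ell\Err/\ell$.
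\item[(ii)] Under \textup{(A)}, for $\ell\ge1$, we have $\Risk^*_\ell\le7\big(\frac{1+K}\ell\big)^{1/3}+e^\ell\,\tO(\eps^{1/6})$.
\end{enumerate}
\end{theorem}

Suppose (A) and (B) hold with $\eps\to0$, and $1\le\ell\le\frac1{13}\log(1/\eps)$. Then \method{} recovers the barycenter and the epidemic curve on the window, and its excess risk vanishes. Theorem~\ref{thm:limits}(a) shows that this horizon has the right order.

If also $K$ is bounded and $\ell\to\infty$, the risk itself vanishes. The reason is again the symmetry of contacts, which forces the likely infection times of a typical node into a small part of the window. For an outbreak that grows slowly, the horizon may cover only its later stage. The truncated statement applies for every $T$.

\section{Related Work}

\noindent\textbf{Inverse problems on graph diffusion.}
Earlier history reconstruction methods maximize a likelihood \cite{sefer,chen}. The barycenter and the setting with unknown parameters are due to Qiu et al.\ \cite{ditto}. Rigorous results on snapshots have mostly concerned source detection on special graph families, such as trees \cite{shah,zhu}. Belief propagation \cite{altarelli,ghio} and its small-coupling expansion \cite{scdc} approximate the posterior by self-consistent equations, without error bounds on general graphs.

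The closest algorithm is that of G\"okt\"urk \cite{gokturk}. It computes pressures by a forward mean-field recursion and then conditions each node on its own observations, and it is competitive with sampling methods on benchmarks. Our last step, Eq.~\eqref{eq:output}, has the same form. The new elements are the two-way equation for the pressure and the guarantees. We know of no earlier polynomial-time method proved to approximate this posterior on arbitrary graphs in the weak-contact regime.

\medskip\noindent\textbf{Forward problems on graph diffusion.}
The accuracy of mean-field dynamics on general networks is studied in \cite{sridhar,horvath,keliger}, and the normalized Frobenius norm already appears as an error parameter in \cite{horvath}. Those results follow the process forward from a known initial law. Their bounds deteriorate with the time horizon and with the largest total rate into a node.

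\medskip\noindent\textbf{Techniques.}
We use Sellke's threshold construction \cite{sellke}. Minimizing a Fenchel gap to solve an equation with a skew part is the Brezis--Ekeland principle \cite{brezis}, developed by Ghoussoub \cite{ghoussoub}. Uniqueness through monotonicity is familiar from mean field games \cite{lasry}. The loss in Lemma~\ref{lem:loss} is the matching loss of \cite{auer}, and the optimizer is online gradient descent \cite{zinkevich} with a separate step size for each coordinate. The condition $\|W\|_F^2=o(n)$ comes from mean-field theory for spin systems \cite{basak}. Decomposing a measure by Gaussian observations follows Eldan \cite{eldan} and El Alaoui and Montanari \cite{elalaoui}, and we combine it with Marton's inequality \cite{marton}.

\section{Conclusion}
For SIR diffusion with weak contacts and rare sources, the recent past can be reconstructed from one snapshot with asymptotically optimal accuracy by a convex program. The method needs no prior, no training and no Markov chain, and it can estimate the one parameter that it uses. The graph enters the analysis only through its symmetry and its average degree.

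\appendix

\section{Preliminaries on the SIR Model}\label{app:sir}

In this section we assume (A). Throughout the appendix, $\nu:=\sqrt{\rho K}$, $M:=\log(1/\eps)\ge2$, and $[z]$ denotes $z$ clipped to $[0,M]$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ on $\mathbb R^{\mathcal V}$ are unnormalized. We often use $\|Wx\|_1\le Kn\|x\|_\infty$.

\subsection{Threshold Construction}
Give each node independent $\operatorname{Exp}(1)$ variables $Q_u$ and $D_u$, independent of the sources. Put $U_u:=e^{-D_u}$ and $X_u:=(Q_u,U_u)$. A non-source $u$ is infected at the first time $t$ such that
\[
\rho g\sum_{v}A_{uv}\,\#\{0\le s<t:y_{s,v}=\sI\}\ge Q_u .
\]
With $h'_u:=\max\{h_u^\sI,1\}$, node $u$ recovers at time $h'_u+\lfloor D_u/g\rfloor$. By memorylessness this is the SIR model, since $e^{-\rho g}=1-\beta^\sI$ and $e^{-g}=1-\beta^\sR$. Define
\[
\pi_u:=e^{-g(T+1-h'_u)},\qquad\sigma_u:=\min\{1,\pi_u/U_u\},\qquad C_u(p):=\one[\pi_u<p]=\one[h'_u\le t(p)].
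\]
Then $r_u=\one[U_u>\pi_u]$, and $C_u(1)$ indicates that $u$ is not susceptible in $y_T$. We record three facts.

\begin{enumerate}
\item[(F1)] For a non-source, $C_u(p)=\one[Q_u\le\Lambda_u(p)]$, so $(y_{T,u},\pi_u,\sigma_u)=\omega(\Lambda_u;X_u)$. For every node, $C_u(p)=0$ implies $\Lambda_u(p)<Q_u$. Indeed, for a source it implies $t(p)\le0$ and hence $\Lambda_u(p)=0$.
\item[(F2)] $|\alpha_u^\sI+\log\pi_u|\le g$ and $|\alpha_u^\sR+\log\sigma_u|\le g$. The second bound follows from $\alpha_u^\sR=(-\log\pi_u-g\lfloor D_u/g\rfloor)_+$.
\item[(F3)] $\big|a_v(p)-\min\{D_v,(\log(p/\pi_v))_+\}\big|\le g$, and hence $\E\|a(p)\|_2^2\le9n$.
\end{enumerate}
To check (F3), put $k:=t(p)-h'_v$, so that $gk<\log(p/\pi_v)\le g(k+1)$. The number $a_v(p)/g$ equals $\min\{\lfloor D_v/g\rfloor,k_+\}$ for a non-source and $\min\{\lfloor D_v/g\rfloor+1,(k+1)_+\}$ for a source.

\subsection{Averaging over Recoveries}

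\begin{lemma}\label{lem:rec}
Let $\bar a_v(p):=(1-\pi_v/p)_+$. For every $p\in(0,1]$,
\[
\E\|\Lambda(p)-W\bar a(p)\|_1\le\eps n,\qquad\E\|Wr-W\bar a(1)\|_1\le\eps n .
\]
\end{lemma}
\begin{proof}
Let $\xi_v:=F(\pi_v,D_v)$, where for each fixed $\pi$ the variable $F(\pi,D_v)$ has mean zero and variance at most $1$. Changing $D_v$ alters neither $h_v^\sI$ nor any infection at a time up to and including $h_v^\sI$. So for $w\ne v$, the variables $\pi_v$ and $\xi_w\one[h_w^\sI\le h_v^\sI]$ do not depend on $D_v$. Integrating over $D_v$ gives $\E\xi_v^2\le1$ and $\E\,\xi_v\xi_w\one[h_w^\sI\le h_v^\sI]=0$. Integrating over $D_w$ handles the complementary event in the same way. Thus the $\xi_v$ are orthogonal, and
\[
\E\|W\xi\|_1\le\sum_u\rho\sqrt{\deg(u)}\le\nu n .
\]
For the second claim take $\xi_v=r_v-\bar a_v(1)$. For the first take $\xi_v=\min\{D_v,(\log(p/\pi_v))_+\}-\bar a_v(p)$. It is centered because $\E\min\{D_v,s\}=1-e^{-s}$, and its variance is at most $1$ because it is $1$-Lipschitz in $D_v$. By (F3) the total error is at most $(\nu+Kg)n\le\eps n$.
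\end{proof}

\subsection{Averaging over Infections}

Write $\mathsf I$, $\mathsf H$ and $\mathsf{KL}$ for mutual information, entropy and relative entropy. We use Marton's inequality \cite{marton}, \cite[Chapter~8]{blm}: if $P$ is a product probability measure on $n$ Euclidean factors and $P'$ is any probability measure on the same space, then some coupling of $P'$ and $P$ has at most $\sqrt{n\,\mathsf{KL}(P'\|P)/2}$ disagreeing coordinates in expectation.

\begin{lemma}\label{lem:dec}
Let $a^1,\dots,a^N$ be random vectors with $\E\|a^i\|_2^2\le B^2n$, depending on $X=(X_u)_u$ in any way. Let $Z^i:=Wa^i+\delta\zeta^i$, where the $\zeta^i$ are standard Gaussian vectors independent of each other and of everything else. Then $\mathsf I(X;Z)\le NB\nu n/(2\delta)$. On an extended probability space there is a copy $X'$ of $X$, independent of $Z$, with
\[
\avg\Pr[X_u\ne X'_u]\le\sqrt{NB\nu/(4\delta)} .
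\]
\end{lemma}
\begin{proof}
Let $\Sigma_i:=\E\,a^i(a^i)^{\mathsf T}$. Data processing, subadditivity of differential entropy and the Gaussian maximum-entropy bound give
\[
\mathsf I(X;Z)\le\mathsf I(a;Z)\le\sum_i\tfrac12\log\det(\mathrm{Id}+\delta^{-2}W\Sigma_iW).
\]
Since $\log(1+x^2)\le x$ for $x\ge0$, the $i$th term is at most $1/(2\delta)$ times the sum of the singular values of $W\Sigma_i^{1/2}$. That sum is at most $\|W\|_F\|\Sigma_i^{1/2}\|_F\le\nu Bn$. For the coupling, apply Marton's inequality to $\operatorname{Law}(X\mid Z)$ and $\operatorname{Law}(X)$ for each $Z$, and then use Jensen's inequality.
\end{proof}

\begin{lemma}\label{lem:avg}
Let $z=Wb$ and $z'=Wb'$ for arbitrary random vectors with $\E\|b\|_2^2,\E\|b'\|_2^2\le B^2n$, where $B\ge3$. Let $f:\mathbb R^2\to[-1,1]$ be $1$-Lipschitz in each argument. For every $p\in(0,1]$,
\[
\E\big|\avg f(z_u,z'_u)\big(C_u(p)-\phi(\Lambda_u(p))\big)\big|\le\sqrt B\,\tO(\eps^{1/3}).
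\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:dec} to $b,b',a(p)$ with $\delta=\eps^{1/3}$, and write $X'_u=(Q'_u,U'_u)$. By (F1), we have $C_u(p)=\one[Q'_u\le Z_u^3]$ unless $u$ is a source, or $X_u\ne X'_u$, or $|\zeta_u^3|>M$, or $|Q'_u-Z_u^3|\le\delta M$. Averaged over $u$, these events have probability at most $\eps$, $\sqrt B\eps^{1/3}$, $e^{-M^2/2}\le\eps$ and $2\delta M$, respectively. The last bound uses that $Q'_u$ is independent of $Z$.

Replacing $z,z',\Lambda(p)$ by $Z^1,Z^2,Z^3$ inside $f$ and $\phi$ costs $O(\delta)$. It remains to bound the average of
\[
f(Z_u^1,Z_u^2)\big(\one[Q'_u\le Z_u^3]-\phi(Z_u^3)\big).
\]
Given $Z$, these terms are independent, centered and bounded by $1$. Their average has expected absolute value at most $n^{-1/2}\le\eps^{1/2}$, because $n_0\ge1$.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:limits}}
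\begin{proof}
Take the complete bipartite graph with $k$ hubs and $k^5$ leaves, and let $\rho=1/k$. Then $1\le K\le2$. For $n_0\le2$ and $g\le1/k$ we have $\eps_0=\Theta(k^{-1/2})$.

Consider the continuous-time SIR chain with recovery rate $1$ and infection rate $1/k$ per edge, and let $\mathcal L$ be its generator. For fixed $k$, the discrete transition matrix is $\mathrm{Id}+g\mathcal L+O_k(g^2)$. So as $g\to0$, the joint law of the snapshots at three times converges in total variation to that of the continuous chain, provided the rescaled times $gt$ converge. The event in the theorem is determined by the snapshots at $t_1,t_2,T$. It therefore suffices to construct continuous-time couplings with success probability strictly above $1/100$.

Let $\Xi$ be the chain started from a fixed leaf $u$ and a uniformly random hub. Realize it with independent $\operatorname{Exp}(1)$ thresholds and infectious periods. The following hold with probability $1-o(1)$ as $k\to\infty$.
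\begin{enumerate}
\item \emph{All hubs are infected by time $2/k$.} The first hub stays infectious until time $1/k$, which gives every leaf pressure at least $k^{-2}$. At least $k^3/2$ leaves have threshold at most $k^{-2}$ and period at least $2/k$. They are infectious throughout $[1/k,2/k)$ and give each hub pressure at least $k/2$. This exceeds all hub thresholds.
\item \emph{At least $n/10$ nodes have been infected by time $1/4$.} By the law of large numbers, the pressure on every leaf is then at least $1-e^{-1/4}-o(1)>1/5$. A fraction $1-e^{-1/5}-o(1)>1/6$ of the leaves have threshold below $1/5$.
\item \emph{No node is infectious after time $13\log k$.} All periods are at most $6\log k$, and leaves are infected only while some hub is infectious.
\end{enumerate}
Now start the chain from $u$ alone. With probability $e^{-2s}\,ds$, its first event occurs in $ds$ and is the infection of a uniformly random hub. It then continues as a copy of $\Xi$.

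(a) Compare $\Xi$ with the chain started from $u$ alone, both observed at time $14\log k$. With probability $\int_{1/2}^1e^{-2s}ds>1/10$, the second can be coupled to be the first delayed by some $s\in(1/2,1]$. By item 3 the final snapshots agree. By item 2 the claim holds with $t_1=\lceil1/(4g)\rceil$ and $t_2=\lfloor1/(2g)\rfloor$.

(b) Start both chains from $u$ alone and observe them at times $\tau=1$ and $\tau=2$. The running time $x=\tau-s$ of $\Xi$ has density $e^{-2(\tau-x)}\ge e^{-9/4}$ on $[7/8,1)$ in both cases. So with probability $e^{-9/4}/8>0.013$, we can give them the same $x\in[7/8,1)$ and the same copy of $\Xi$. The final snapshots then agree. In the first chain, $\Xi$ has run for at least $1/4$ by time $3/8$. In the second, nothing has happened by time $1$. Take $t_1=\lceil3T/8\rceil$ and $t_2=\lfloor T/2\rfloor$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}
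\begin{proof}[Proof of \textup{(i)}]
By Eq.~\eqref{eq:skew}, $\langle c,\lambda(c)\rangle=\langle c,\lambda(0)\rangle$ is linear in $c$. The function $\Phi$ is strictly convex, $\Phi^*$ is convex and $\lambda$ is affine, so $G$ is strictly convex. By the Fenchel--Young inequality, $G(c)\ge0$, with equality if and only if $c=\phi(\lambda(c))$. Such a $c$ exists by Brouwer's fixed point theorem. It is unique by strict convexity.
\end{proof}

\begin{proof}[Proof of \textup{(ii)}]
We claim that for real $x,z$ and $\Delta:=\phi(x)-\phi(\kappa z)$,
\begin{equation}\label{eq:point}
(x-z)\Delta\ge\tfrac12\Delta^2-\tfrac23(\kappa-1)^2 .
\end{equation}
Replacing a negative $x$ or $z$ by $0$ preserves $\Delta$ and does not increase the left side. So assume $x,z\ge0$. Put $w:=\phi(\kappa z)-\phi(z)$, so that $0\le w\le(\kappa-1)ze^{-z}\le(\kappa-1)/e$. We use that $\phi$ is nondecreasing and $1$-Lipschitz.
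\begin{itemize}
\item If $x\ge\kappa z$, then $(x-z)\Delta\ge(x-\kappa z)\Delta\ge\Delta^2$.
\item If $x\le z$, then $(x-z)\Delta\ge(|\Delta|-w)|\Delta|\ge\frac12\Delta^2-\frac12w^2$.
\item If $z<x<\kappa z$, then $|\Delta|\le w$. Hence $(x-z)\Delta\ge-(\kappa-1)^2z^2e^{-z}\ge-4e^{-2}(\kappa-1)^2$, while $\frac12\Delta^2\le\frac12e^{-2}(\kappa-1)^2$.
\end{itemize}
Since $4.5e^{-2}<2/3$, Eq.~\eqref{eq:point} follows.

Let $\lambda$ be the map for $\widehat\rho$, and put $x=\lambda(c)$ and $z=\lambda(c')$. Then $c=\phi(x)$ and $c'=\phi(\kappa z)$. By Eqs.~\eqref{eq:skew} and \eqref{eq:point},
\[
0\ge\tfrac12\|c-c'\|^2-\tfrac23(\kappa-1)^2\langle1,1\rangle .
\]
Finally, $\langle1,1\rangle=(J+1)/(2J)\le3/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pressure}}
We begin with a deterministic lemma. It says that the computed pressure predicts \emph{any} history almost as well as the pressure computed from that history. Define the loss $L(z,C):=\Phi^*(z)+1-zC$. For $C\in[0,1]$ it is $1$-Lipschitz in $z$ and satisfies
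\begin{equation}\label{eq:L}
L(z,C)\ge L(z_+,C)=z_+(1-C)+e^{-z_+}.
\end{equation}

\begin{lemma}\label{lem:loss}
For all arrays $c,C\in[0,1]^{J\times\mathcal V}$, we have $\langle L(\lambda(c),C)-L(\lambda(C),C),1\rangle\le G(c)$.
\end{lemma}
\begin{proof}
The Fenchel--Young inequality gives $\Phi^*(\lambda(C))\ge c\,\lambda(C)-\Phi(c)$. By the definition of $G$,
\[
\langle\Phi^*(\lambda(c))-\Phi^*(\lambda(C)),1\rangle\le G(c)+\langle c,\lambda(c)-\lambda(C)\rangle .
\]
By Eq.~\eqref{eq:skew}, the last term equals $\langle C,\lambda(c)-\lambda(C)\rangle$. Move it to the left side.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pressure}]
Put $\kappa:=\widehat\rho/\rho$. By (B), $\Pr[\kappa>2]\le\eps$. Replacing $\widehat\rho$ by $\rho$ on that event changes the quantities in the theorem by $O(\eps)$. So we may assume $0\le\kappa\le2$ and $K\,\E|\kappa-1|\le\eps$. Let $C$ and $\Lambda$ also denote the arrays $(C_u(p_j))$ and $(\Lambda_u(p_j))$.

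\emph{Step 1: the map $\lambda$ is accurate at the true history.} For $p,\pi\in(0,1]$,
\[
(p-\pi)_+=\frac12\Big(1-\pi+\int_0^1\sign(p-p')\,\one[\pi<p']\,dp'\Big).
\]
At $p=p_j$ and $\pi=\pi_v$, the left side is $p_j\bar a_v(p_j)$, and $1-\pi_v=\bar a_v(1)$. The integrand has bounded variation, so the integral is within $O(1/J)$ of $\frac1J\sum_i\sign(j-i)C_v(p_i)$. Multiply by $W$, compare with Eq.~\eqref{eq:field}, and apply Lemma~\ref{lem:rec}:
\[
p_j\,\E\|\lambda_j(C)-\Lambda(p_j)\|_1\le O\big(\eps+K/J+K\,\E|\kappa-1|\big)\,n=O(\eps n).
\]
Lemma~\ref{lem:loss}, the bound $G(\widehat c)\le1/J$, the Lipschitz property and Eq.~\eqref{eq:L} now give
\begin{equation}\label{eq:upper}
\E\,\langle L(\lambda(\widehat c)_+,C)-L(\Lambda,C),1\rangle\le O(\eps).
\end{equation}

\emph{Step 2: a small excess loss forces a small error.} Fix $j$, and write $z:=\lambda_{j,u}(\widehat c)_+$, $x:=\Lambda_u(p_j)$ and $C_u:=C_u(p_j)$. By (F1), $(x-[x])(1-C_u)\le(Q_u-M)_+$, whose mean is $\eps$. Hence
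\[
L(z,C_u)-L(x,C_u)\ge([z]-[x])(1-C_u)+e^{-[z]}-e^{-[x]}-\eps-(Q_u-M)_+ .
\]
The vector $\lambda_j(\widehat c)$ equals $Wb$ with $\|b\|_\infty\le2/p_j$. Apply Lemma~\ref{lem:avg} with $f=([z]-[x])/M$ and $B=3/p_j$. Under $\E\avg$, it lets us replace $1-C_u$ by $e^{-x}$ at cost $p_j^{-1/2}\tO(\eps^{1/3})$. Replacing $e^{-x}$ by $e^{-[x]}$ costs at most $M\eps$ more.

With $s:=e^{-[x]}$ and $s':=e^{-[z]}$, the resulting main term is $s\log(s/s')+s'-s$. It is at least $\frac12(s-s')^2$, because $s\log s$ has second derivative at least $1$ on $(0,1]$. Also $\frac12(s-s')^2\ge\frac12(\phi(z)-\phi(x))^2-\eps$. Multiply by $p_j/J$, sum over $j$ and use Eq.~\eqref{eq:upper} to obtain
\begin{equation}\label{eq:mse}
\E\|\phi(\lambda(\widehat c))-\phi(\Lambda)\|^2=\tO(\eps^{1/3}).
\end{equation}

\emph{Step 3: removing the weights.} Since $\phi(\Lambda_u(\cdot))$ is monotone, the integral in $d(\widehat\Lambda_u,\Lambda_u)$ is at most
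\[
\frac1J+\frac1J\sum_j|\phi(\lambda_{j,u}(\widehat c))-\phi(\Lambda_u(p_j))| .
\]
Indices with $p_j\le\eps$ contribute at most $\eps$. Over the other indices, $\frac1J\sum p_j^{-1}\le1+M$. By Cauchy--Schwarz and Eq.~\eqref{eq:mse}, they contribute $\tO(\eps^{1/6})$ under $\E\avg$. The endpoint term of $d$ contributes at most $\E\|\kappa Wr-\Lambda(1)\|_1/n=O(\eps)$, by Lemma~\ref{lem:rec}. This proves the first claim.

The second claim follows from the first and from Lemma~\ref{lem:avg} with $f=1$, since $C_u(p)=\one[\theta_u^\sI<p]$ for every non-source.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:post}}
For two records, let $\Delta(\omega,\omega'):=\one[\text{the states differ}]+|\pi-\pi'|+|\sigma-\sigma'|$, which is at most $3$. We first compare single nodes.

\begin{lemma}\label{lem:node}
Let $z,z'$ be profiles and $b:=(2+M)\,d(z,z')+\eps$.
\begin{enumerate}
\item[(i)] With a common pair $(Q,U)$, we have $\E\Delta(\omega(z;Q,U),\omega(z';Q,U))\le b$.
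\item[(ii)] If the state $x$ has probability $w>0$ under $\mu_z$, then $\mu_z(\cdot\mid x)$ and $\mu_{z'}(\cdot\mid x)$ have a coupling with $\E\Delta\le2b/w$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Exactly one of the two states is $\sS$ with probability $|\phi(z(1))-\phi(z'(1))|$. If neither is $\sS$, then $|\pi-\pi'|$ is at most the measure of the set of $p$ for which $Q$ lies between $z(p)$ and $z'(p)$. In that case, given $Q$, the states differ with probability $|\pi-\pi'|$. So both $\E|\pi-\pi'|$ and the probability of different states are at most $d(z,z')$.

Let $\psi(\pi):=\E\min\{1,\pi/U\}=\pi\log(e/\pi)$. This function is concave and increasing on $[0,1]$, with $\psi(0)=0$. Therefore
\[
\E[|\sigma-\sigma'|\mid Q]=|\psi(\pi)-\psi(\pi')|\le\psi(|\pi-\pi'|)\le\eps+M|\pi-\pi'|,
\]
where the last bound is the tangent line at $\eps$. Adding the three terms proves (i).

(ii) Let $w^*\ge w$ be the larger of the two probabilities of $x$. Restrict the coupling in (i) to the event that both states are $x$, and divide it by $w^*$. Its marginals are then dominated by the two conditional laws. The missing mass is at most $\Pr[\text{the states differ}]/w^*$. Couple that mass arbitrarily, at cost at most $2$ per unit. The total cost is at most $2b/w^*$.
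\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:post}]
Let $\omega_u:=(y_{T,u},\pi_u,\sigma_u)$ be the true records. Let $\mathsf W_\Delta$ be the transport distance on arrays of records for the cost $\avg\Delta$.

\emph{Step 1: a noisy summary of the pressure.} Put $N:=\lceil\eps^{-1/6}\rceil$ and $\delta:=\eps^{1/2}$. Apply Lemma~\ref{lem:dec} to $a(i/N)$ for $i=1,\dots,N$. This gives $Z$ and $X'$ with
\begin{equation}\label{eq:info}
\mathsf I(X;Z)=O(\eps^{1/3})\,n,\qquad\avg\Pr[X_u\ne X'_u]=O(\eps^{1/6}).
\end{equation}
Set $Z^0:=0$ and define the profiles $z_u^+(p):=Z_u^{\lceil Np\rceil}+1/N$ and $z_u^-(p):=Z_u^{\lfloor Np\rfloor}-1/N$.

Call $u$ \emph{good} if $\delta|\zeta_u^i|\le1/N$ for all $i$. By Chebyshev's inequality, this fails with probability at most $N^3\delta^2=O(\eps^{1/2})$. For a good node, monotonicity of $\Lambda_u$ gives $z_u^-\le\Lambda_u\le z_u^+$ and
\[
d(\Lambda_u,z_u^+)\le d(z_u^-,z_u^+)=O(1/N).
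\]
Define $\omega_u^*:=\omega(z_u^+;X_u)$, and let $y_u^*$ be its state. Each coordinate of a record is monotone in the profile, with states ordered as $\sS<\sI<\sR$. So for a good non-source with $X_u=X'_u$, fact (F1) gives
\[
\Delta(\omega_u,\omega_u^*)\le\Delta\big(\omega(z_u^-;X'_u),\omega(z_u^+;X'_u)\big).
\]
Since $X'$ is independent of $Z$, Lemma~\ref{lem:node}(i) applies conditionally on $Z$. Hence
\begin{equation}\label{eq:star}
\E\avg\Delta(\omega_u,\omega_u^*)=\tO(\eps^{1/6}).
\end{equation}

\emph{Step 2: conditioning on the snapshot.} Let $\chi_u:=y_{T,u}$ if $y_{T,u}\ne y_u^*$, and let $\chi_u$ be blank otherwise. If $\chi_u$ is nonblank with probability $x$, its entropy is at most $x\log(3e/x)$. Subadditivity, concavity and Eq.~\eqref{eq:star} give $\mathsf H(\chi)=\tO(\eps^{1/6})\,n$.

Let $\mathcal F$ be the $\sigma$-field generated by $(Z,\chi,y^*)$. It determines $y_T$, and hence $\widehat P$. For fixed values of $Z$ and $y^*$, let $\Pi$ be the original product law of $X$ conditioned on the event that $\omega(z_u^+;X_u)$ has state $y_u^*$ for every $u$. This event is a product set, so $\Pi$ is a product measure. For fixed $Z$, the vector $y^*$ is a function of $X$. The chain rule for relative entropy therefore gives
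\begin{align*}
\E\,\mathsf{KL}\big(\operatorname{Law}(X\mid\mathcal F)\,\|\,\Pi\big)
&\le\E\,\mathsf{KL}\big(\operatorname{Law}(X\mid Z,\chi)\,\|\,\operatorname{Law}(X)\big)\\
&=\mathsf I(X;Z,\chi)\le\mathsf I(X;Z)+\mathsf H(\chi)=\tO(\eps^{1/6})\,n .
\end{align*}
Finiteness of this information also shows that $\Pi$ is almost surely well defined. The map $X\mapsto\omega^*$ acts coordinatewise and sends $\Pi$ to $P^*:=\bigotimes_u\mu_{z_u^+}(\cdot\mid y_u^*)$. By Marton's inequality, Jensen's inequality and Eq.~\eqref{eq:star},
\begin{equation}\label{eq:prod}
\E\,\mathsf W_\Delta\big(\operatorname{Law}(\omega\mid\mathcal F),P^*\big)=\tO(\eps^{1/12}).
\end{equation}

\emph{Step 3: comparing the two products.} Put $w:=\eps^{1/12}$. Call $u$ \emph{exceptional} if $y_{T,u}\ne y_u^*$, or if the state $y_u^*$ has probability less than $w$ under $\mu_{z_u^+}$. Given $Z$, the record $\omega(z_u^+;X'_u)$ has law $\mu_{z_u^+}$. So its state is this unlikely with probability at most $3w$. By Eqs.~\eqref{eq:info} and \eqref{eq:star}, the expected fraction of exceptional nodes is $\tO(\eps^{1/12})$.

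Couple $P^*$ and $\widehat P$ node by node, using Lemma~\ref{lem:node}(ii) at every node that is not exceptional. Step 1 and Theorem~\ref{thm:pressure} give $\E\avg d(z_u^+,\widehat\Lambda_u)=\tO(\eps^{1/6})$. Thus
\[
\E\,\mathsf W_\Delta(P^*,\widehat P)\le\tO(\eps^{1/12})+\tO(\eps^{1/6})/w=\tO(\eps^{1/12}).
\]

\emph{Step 4: conclusion.} Together with Eq.~\eqref{eq:prod}, this bounds $\E\,\mathsf W_\Delta(\operatorname{Law}(\omega\mid\mathcal F),\widehat P)$. The law $\operatorname{Law}(\omega\mid y_T)$ is the conditional average of $\operatorname{Law}(\omega\mid\mathcal F)$, and $\widehat P$ depends only on $y_T$. Transport distance is convex, so the same bound holds for $\operatorname{Law}(\omega\mid y_T)$. Finally, drop the states and replace $(\pi_u,\sigma_u)$ by $(\theta_u^\sI,\theta_u^\sR)$. By (F2) this costs at most $2g\le2\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:free}}
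\begin{proof}
Let $\Gamma:=|H(\rho)-n^\sS/n|$. Lemma~\ref{lem:rec}, and Lemma~\ref{lem:avg} with $p=1$ and $f=1$, give $\E\Gamma=\tO(\eps^{1/3})$. By (A) we have $K\le J$, so $\rho$ lies in the search interval. Hence $|H(\widehat\rho)-H(\rho)|\le2\Gamma+1/J$.

For $x,\kappa\ge0$,
\[
|e^{-\kappa x}-e^{-x}|\ge\min\{1,|\kappa-1|\}\,e^{-x}(1-e^{-x}).
\]
For $\kappa\le1$ this follows from $e^{(1-\kappa)x}-1\ge(1-\kappa)x$. For $\kappa\ge1$ it holds because $s\mapsto1-e^{-sx}$ is concave and nondecreasing. All terms of $H(\widehat\rho)-H(\rho)$ have the same sign, so
\[
\iota\,\min\{1,|\widehat\rho/\rho-1|\}\le2\Gamma+1/J .
\]
Define $\widetilde\rho:=\widehat\rho$ if $\iota\ge\iota_0$, and $\widetilde\rho:=\rho$ otherwise. This function of the snapshot satisfies (B) with some $\eps'\ge\eps$ of size $(1+K)\tO(\eps^{1/3})/\iota_0$. Apply Theorem~\ref{thm:post} to it if $\eps'\le1/8$, and use $\mathsf W\le2$ otherwise. This shows that the event $\{\iota\ge\iota_0\}$ contributes at most $((1+K)/\iota_0)^{1/12}\tO(\eps^{1/36})$ to $\Err$. The second claim follows.

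For the first claim, take $\iota_0:=\eps^{1/6}$. Both $\widehat P$ and the posterior give the clocks $(1,1)$ to susceptible nodes. So we always have
\[
\mathsf W\le2(1-n^\sS/n)\le2(1-H(\rho))+2\Gamma .
\]
Since $\avg\rho(Ar)_u\le K$, at most a fraction $12K/M$ of the nodes have $\rho(Ar)_u>M/12$. The remaining nodes contribute at most $e^{M/12}\iota$ to $1-H(\rho)$. On $\{\iota<\iota_0\}$ we get $1-H(\rho)\le\eps^{1/12}+12K/M$. Altogether,
\[
\Err\le(1+K)^{1/12}\,\tO(\eps^{1/72})+24K/M=O((1+K)/M).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prp:time}}
\begin{proof}
Using $\langle c,\lambda(c)\rangle=\langle c,\lambda(0)\rangle$, the scaled gradient is
\[
\nabla_{i,v}:=nJ\frac{\partial G}{\partial c_{i,v}}=-p_i\log(1-c_{i,v})-\frac{\widehat\rho}2(Ar)_v+\frac{\widehat\rho}{2J}\sum_j\sign(j-i)\big(A\phi(\lambda_j(c))\big)_v .
\]
The last two terms together have absolute value at most $\widehat\rho\deg(v)$. So $|\nabla_{i,v}|\le b_v$ on $[0,1-\eta]^{J\times\mathcal V}$. Let $c^*$ be the minimizer and $c^\circ:=\min\{c^*,1-\eta\}$. Since $\Phi$ is increasing, the bound on the last two terms gives $G(c^\circ)\le\eta\widehat K\le1/(2J)$.

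Clipping does not increase the distance to $c^\circ$. So in each coordinate $(i,v)$,
\[
\nabla^{(s)}\cdot(c^{(s)}-c^\circ)\le\frac{b_v\sqrt S}2\Big((c^{(s)}-c^\circ)^2-(c^{(s+1)}-c^\circ)^2\Big)+\frac{b_v}{2\sqrt S}.
\]
The sum over $s$ is at most $b_v\sqrt S$. Summing over coordinates and using convexity,
\[
G(\widehat c)-G(c^\circ)\le\frac{\avg b_u}{\sqrt S}=\frac{\log(1/\eta)+\widehat K}{\sqrt S}\le\frac1{2J}.
\]
With prefix sums over $j$, one gradient costs $O(J(n+m))$, and $S=O(J^2(\widehat K+\log J)^2)$. Each factor of $\widehat P$ is specified by sorting $J$ numbers, since $\pi$ takes values in $\{0,1/J,\dots,1\}$. Finally, $H$ is monotone and $\bar d$-Lipschitz. So $O(\log J)$ bisection steps find $\widehat\rho$, and this estimate has $\widehat K\le J$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:risk}}
\begin{proof}[Proof of \textup{(i)}]
The map $\theta\mapsto\min\{-\log\theta,\ell\}$ is $e^\ell$-Lipschitz on $[0,1]$, which gives the first bound. By orthogonality of conditional expectation, the excess risk equals $\frac1{2\ell^2}\E\avg\sum_x(\widehat\alpha_u^x-\bar\alpha_u^x)^2$. Each difference is at most $\ell$ in absolute value, which gives the second bound.
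\end{proof}

\begin{proof}[Proof of \textup{(ii)}]
Let $\tau:=((1+K)/\ell)^{1/3}$. We may assume $\tau\le1$. For $s\in[0,\ell]$ put $p=e^{-s}$. Suppressing $u$, write $x_0:=\Lambda_u(p)$, $x_1:=\Lambda_u(1)$ and $c_i:=\phi(x_i)$.

\emph{Step 1: infection probabilities are concentrated in time.} Define
\[
\Gamma_u(p):=C_u(p)\Lambda_u(1)-C_u(1)\Lambda_u(p).
\]
Use Lemma~\ref{lem:rec}, then $\bar a(1)\le C(1)$, and then the symmetry of $W$:
\[
\E\sum_u\Gamma_u(p)\le\E\,C(1)^{\mathsf T}W\big(C(p)-\bar a(p)\big)+2\eps n .
\]
Here $C_v(p)-\bar a_v(p)=\pi_ve^s\one[\pi_ve^s<1]$ is nonnegative, and its integral over $s$ is at most $1$. Hence
\begin{equation}\label{eq:wave1}
\int_0^\ell\E\avg\Gamma_u(e^{-s})\,ds\le K+2\eps\ell .
\end{equation}
For a lower bound, write $\Gamma_u(p)=C_u(p)(x_1-x_0)-(C_u(1)-C_u(p))x_0$. By (F1),
\[
\Gamma_u(p)\ge C_u(p)[x_1]-C_u(1)[x_0]-(Q_u-M)_+ .
\]
Apply Lemma~\ref{lem:avg} at $p$ and at $1$. Under $\E\avg$, the right side becomes $\phi([x_0])[x_1]-\phi([x_1])[x_0]$, up to $\tO(\eps^{1/3})$. The series $x/\phi(x)=\sum_{k\ge0}\phi(x)^k/(k+1)$ shows that, for $0\le x\le x'$,
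\[
\phi(x)x'-\phi(x')x\ge\tfrac12\phi(x)\phi(x')\big(\phi(x')-\phi(x)\big).
\]
Also $|\phi([x_i])-c_i|\le\eps$. With Eq.~\eqref{eq:wave1}, we obtain
\begin{equation}\label{eq:wave}
\int_0^\ell\E\avg c_0c_1(c_1-c_0)\,ds\le2K+\ell\,\tO(\eps^{1/3}).
\end{equation}

\emph{Step 2: an estimator with small error.} Let $F(c_0,c_1):=\min\{1,c_0/\max\{c_1,\tau\}\}$, which is $(1/\tau)$-Lipschitz in each argument. We have
\[
|C_u(p)-C_u(1)F|=C_u(p)(1-F)+(C_u(1)-C_u(p))F .
\]
By Lemma~\ref{lem:avg}, under $\E\avg$ this equals $c_0(1-F)+(c_1-c_0)F$, up to $\tO(\eps^{1/3})/\tau$. The latter expression is at most $\tau$ if $c_1<\tau$. Otherwise it equals $2c_0(c_1-c_0)/c_1$, which is at most $2c_0c_1(c_1-c_0)/\tau^2$.

Compute $\widehat\Lambda$ with $\widehat\rho=\rho$, and consider the following function of the snapshot:
\[
\widetilde\alpha_u:=C_u(1)\int_0^\ell F\big(\phi(\widehat\Lambda_u(e^{-s})),\phi(\widehat\Lambda_u(1))\big)\,ds .
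\]
Replacing $\widehat\Lambda$ by $\Lambda$ changes $\widetilde\alpha_u$ by at most $e^\ell d(\widehat\Lambda_u,\Lambda_u)/\tau$. Moreover, $\int_0^\ell C_u(e^{-s})\,ds=\min\{-\log\pi_u,\ell\}$. By Eq.~\eqref{eq:wave} and Theorem~\ref{thm:pressure},
\begin{align*}
\frac1\ell\,\E\avg\big|\widetilde\alpha_u-\min\{-\log\pi_u,\ell\}\big|
&\le\tau+\frac{4K}{\ell\tau^2}+\frac{\tO(\eps^{1/3})}{\tau^2}+\frac{e^\ell\,\tO(\eps^{1/6})}{\ell\tau}\\
&\le5\tau+e^\ell\,\tO(\eps^{1/6}).
\end{align*}
Use $\widetilde\alpha_u$ to estimate both truncated ages. By (F2), each of them is within $g+D_u$ of $\min\{-\log\pi_u,\ell\}$. This adds at most $2/\ell\le2\tau$ to the normalized absolute error. All errors are at most $\ell$, so the normalized squared error obeys the same bound. The barycenter does at least as well.
\end{proof}

\section{Limitations \& Future Work}

The guarantees are asymptotic. We did not optimize the exponents and ran no experiments, and the bounds are not informative at the degrees and source fractions of the benchmarks in \cite{ditto}. Errors are averaged over all nodes, so the results neither locate individual sources nor say anything useful about outbreaks of size $o(n)$. Samples from $\widehat P$ need not be feasible histories.

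The method relies on observed recoveries and symmetric contacts, so it does not cover the SI model or directed graphs. It remains open to find the sharp constant in the horizon, and to decide whether the logarithmic rate in Theorem~\ref{thm:free} can be improved without a lower bound on $\iota$.

\end{document}
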